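# One Prior for Every Mechanism: Counterfactual Regret with Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian mechanism design compares mechanisms while holding fixed a common prior over the state and the agents' information. No-regret learning justifies less. Play in each mechanism is an equilibrium for some information structure, but that structure may change with the mechanism. Counterfactual internal regret (CIR), introduced by Camara, Hartline, and Johnsen for one agent who observes the state, rules out such changes. We determine how fast CIR can vanish when many agents observe only their own payoffs. On every state sequence, simple uncoupled learners reach an $O(1/\log T)$-Bayes–Nash equilibrium of every policy on one explicit type space. The rate $1/\log T$ is optimal for CIR, even with two responses. We also show that consistency with a fixed cost function has optimal rate $1/\log^2T$, and we give two applications to mechanism design.

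## 1 Introduction

A Bayesian designer makes three assumptions. The agents share a prior over the state and their types. They play an equilibrium. And the prior stays the same when the mechanism changes. The third assumption is what allows one mechanism to be compared with another.

Learning theory supports the first two. If agents have no internal regret, their empirical play is an approximate equilibrium for some common prior (Aumann 1987; Foster and Vohra 1997; Hart and Mas-Colell 2000; Bergemann and Morris 2016). But this prior is built from the play itself, so each mechanism comes with its own.

This paper asks whether learning can also deliver the third assumption. We show that it can, with any number of agents, arbitrary states, and bandit feedback. We also show that the time required is exponential in a power of the inverse error, even in a game of constant size.

**Running Example.** A platform (the principal) chooses a pay scheme $p$. Each day a driver (the agent) goes north ($r=1$) or south ($r=-1$). The state $y$ has one coordinate $y_p\in\{-1,0,1\}$ per scheme, and the driver earns $(1+ry_p)/2$. She sees only her earnings.

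Suppose south is better under both schemes throughout the second half of the horizon. In the first half, north is better every day under scheme 1. Under scheme 2 it is better on one day in a hundred, with ties on the other days.

A driver who runs exponential weights stays north under scheme 1 and earns about $1/2$ per day. Under scheme 2 she moves south just after the midpoint. Her internal regret vanishes in both cases. Yet no information structure explains both behaviors: whatever lets her time the move under scheme 2 would earn her almost $1$ under scheme 1.

**Counterfactual Internal Regret.** Camara, Hartline, and Johnsen (2020), henceforth CHJ, identified this selective use of information as the obstacle to prior-free mechanism design. Their condition of no CIR asks the agent to have no regret given her behavior under all the policies being compared. They show that a lone agent who observes the state can meet it at a polynomial rate, by following the principal's forecast. They leave multiple agents and bandit feedback open.

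Both extensions meet the same difficulty. The agent's observations now depend on the policy. She must have no regret given what she would have done on data that she never sees. It is not clear that any learner can promise this.

**Main Results.** Suppose there are $T$ periods, and each agent has $N$ responses and a private signal in a set $\mathcal C$. Theorem 1 gives a learner whose expected CIR is
$$O\!\left(\frac{|\mathcal C|\log N}{\log T}\right)$$
against arbitrary opponents, for any number of policies and states. If all agents use it, then under every policy they reach an approximate Bayes–Nash equilibrium on the same type space. In that type space the date is uniformly random, and each agent sees her signal and an independently delayed clock.

Theorem 2 shows that every learner can be forced to have CIR $\Omega(1/\log T)$ in the running example, with polylogarithmically many policies. So, for agents with two responses and no signals, guaranteeing CIR at most $\epsilon$ in all games takes $\exp(\Theta(1/\epsilon))$ periods. Internal regret needs only $O(1/\epsilon^2)$.

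Theorem 3 shows that the slow rate is not caused by large games or by the definition of CIR. With two responses, two policies, and four states, every learner has a state sequence on which no type space explains her behavior with error $o(1/\log^2T)$.

Theorem 4 considers a different model of rationality, in which the agent maximizes her payoff minus a fixed cost of behavior. For no-regret learners its optimal error is $\Theta(1/\log^2T)$. The upper bound uses a new form of gradient ascent with long memory. It yields an approximately truthful no-regret welfare mechanism for fully patient agents.

Finally, Theorem 5 bounds the principal's policy regret against any number of privately informed no-CIR agents, when he observes only his own payoff. The bound depends on the multiplicity of equilibria, where the bound of CHJ depends on the cost of informational robustness.

**Additional Related Work.** Collina, Roth, and Shao (2024) improve the mechanisms of CHJ for one agent who observes the state and has no secret information. Hartline, Syrgkanis, and Tardos (2015) study learning in a single Bayesian game. Hartline, Wang, and Zhang (2026) study equilibria in which the players' information has no value to them. Bergemann, Brooks, and Morris (2022) characterize the outcomes of several games that share a latent information structure. Our Proposition 1 is their observation in the language of regret.

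The harmonic weights in our first learner, and their analysis through the Hilbert transform, are due to Fishelson and Mohri (2026), who use them for calibration (see also arXiv:2612.46695). They build on the multi-scale algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024). What Theorem 1 adds is that the randomness of such a learner can serve as a type that is the same in all counterfactuals, including under bandit feedback.

The lower bounds and the second learner are our main technical contributions. Random trees appear in lower bounds for selective prediction (Drucker 2013; Qiao and Valiant 2019). Theorem 3 uses the square root of the prefix-sum matrix, familiar from private counting (Fichtenberger, Henzinger, and Upadhyay 2023). The link between fixed costs and cyclic monotonicity goes back to Rochet (1987) and Caplin and Dean (2015). Our analysis of the second learner borrows the idea of an angle-bounded operator (see Brezis and Haraux 1976). Huh and Kandasamy (2024) obtain exact truthfulness in a different online model, for agents of limited patience.

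**Organization.** Sections 2 and 3 describe the stage game and the repeated game, and Section 4 defines CIR. Sections 5 and 6 give the upper and lower bounds. Section 7 treats fixed costs, Section 8 gives the principal's mechanism, and Section 9 concludes. Appendix A contains the proofs.

## 2 Stage Game

There is a principal (he) and $n$ agents (she). Nature picks a state $y\in\mathcal Y$, and the principal picks a policy $p$ from a finite set $\mathcal P$. Agent $i$ sees $p$ and a signal $c_i(y)$ in a finite set $\mathcal C$. She then picks a response $r_i\in\mathcal R$, where $|\mathcal R|=N\ge2$. The agents move simultaneously. The utilities $U_i(r,p,y)$ of the agents and $V(r,p,y)$ of the principal lie in $[0,1]$.

**Definition 1 (Type Space).** A *type space* is a finitely supported distribution over tuples $(y,\theta_1,\dots,\theta_n)$ in which $\theta_i$ determines $c_i(y)$. A strategy maps an agent's type to a possibly random response. An agent's *regret* at a strategy profile is the most she can gain in expectation by changing her strategy. The profile is an *$\epsilon$-equilibrium* if every agent's regret is at most $\epsilon$.

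An *outcome* is a distribution over states and response profiles.

**Definition 2 (Rationalizability).** A family of outcomes, one for each policy, is *$\epsilon$-rationalizable* if there is a single type space on which each outcome is induced by an $\epsilon$-equilibrium of its policy.

## 3 Repeated Game

The stage game is played for $T$ periods on an arbitrary state sequence $y_{1:T}$, fixed in advance. The states are never announced. Under *bandit feedback*, each participant sees his or her own realized utility. Under *vector feedback*, agent $i$ sees the whole vector
$$u_{i,t}=U_i(\cdot,r_{-i,t},p_t,y_t)\in[0,1]^N.$$
All our lower bounds hold under vector feedback.

A *learner* maps the agent's observations and a private random seed to a response. Seeds are independent across agents and are held fixed when we compare mechanisms. Let $r^p_t$ be the response profile in period $t$ when the principal uses $p$ throughout. The *outcome of $p$* is the law of $(y_t,r^p_t)$ for a uniform period $t$ and random seeds.

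A *mechanism* maps the principal's observations to policies and may attach a public label to each period. If it produces play $(p^*_t,r^*_t)$, the *principal's regret* is
$$\mathrm{PR}=\max_{p\in\mathcal P}\ \frac1T\sum_{t=1}^T\mathbb E\big[V(r^p_t,p,y_t)-V(r^*_t,p^*_t,y_t)\big].$$

## 4 Behavioral Assumptions

Following CHJ, we identify an agent's information with her behavior under all policies.

**Definition 3 (Counterfactual Internal Regret).** Agent $i$'s *information* in period $t$ is $I_{i,t}=\big(c_i(y_t),(r^q_{i,t})_{q\in\mathcal P}\big)$. Her CIR under policy $p$ is
$$\mathrm{CIR}_i(p)=\max_h\frac1T\sum_{t=1}^T\Big(U_i\big(h(I_{i,t}),r^p_{-i,t},p,y_t\big)-U_i(r^p_t,p,y_t)\Big),$$
where $h$ ranges over all maps from information to responses.

**Proposition 1.** *If $\mathbb E\,\mathrm{CIR}_i(p)\le\epsilon$ for all $i$ and $p$, then the outcomes are $\epsilon$-rationalizable.*

*Proof.* Draw the seeds and a uniform period $t$. Let the state be $y_t$ and the types be $I_{i,t}$. Under policy $p$, let each agent play coordinate $p$ of her type. This induces the outcome of $p$, and every pure deviation is one of the maps $h$. ∎

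## 5 Learner for Many Agents

Assume $T=m^2$ and split the periods into $m$ batches of length $m$. (For other $T$, the $O(\sqrt T)$ leftover periods can be played arbitrarily.) Let $b(t)$ be the batch of period $t$. A *harmonic lag* is a random variable $J$ with
$$\Pr[J=j]=w_j=\frac1{jH}\quad(1\le j\le m),\qquad H=\sum_{j=1}^m\frac1j .$$

**Learner 1.** In each period the agent draws a fresh harmonic lag $J_t$ and sets her *clock* to $s_t=b(t)-J_t$. Write $c_t$ for her signal.

- With probability $\eta=T^{-1/8}$ she *explores* by playing a uniform response. Otherwise she plays $f(c_t,s_t)$.
- After batch $b$, she sets $\hat v_b(c,r)$ to be $N/(\eta m)$ times her total utility in the periods of that batch where she saw $c$ and explored $r$.
- The table entry $f(c,s)$ is the first response $r$ that maximizes $\sum_{1\le j<s}w_j\hat v_{s-j}(c,r)$.

This is fictitious play with a fading memory, consulted after a random delay.

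**Definition 4 (Clock Type Space).** Draw a uniform period $t$ and independent harmonic lags $J_1,\dots,J_n$. The state is $y_t$, and agent $i$'s type is $(c_i(y_t),\,b(t)-J_i)$.

This type space does not depend on the policy or on anyone's utility.

The reasoning has two steps. First, whatever the policy, the agent's response outside exploration is a function of her signal and her clock. So her counterfactual behavior reveals nothing beyond those two. Second, a Bayesian whose clock reads $s$ would respond to a harmonic average of the batches *after* $s$. The learner responds to the harmonic average of the batches *before* $s$. The difference is a Hilbert transform divided by $H$, which is small on average for every bounded sequence.

**Theorem 1.** *Fix any stage game and any state sequence, with bandit feedback.*

1. *If agent $i$ uses Learner 1, then whatever learners the others use, for every policy $p$,*
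$$\mathbb E\,\mathrm{CIR}_i(p)=O\!\left(\frac{|\mathcal C|\log N}{\log T}\right).$$
2. *Suppose all agents use Learner 1, and let $f^p$ be their final tables under policy $p$. On the clock type space, each agent's expected regret at $f^p$ is*
$$O\!\left(\frac{|\mathcal C|\log N}{\log T}+nT^{-1/8}\right).$$
*Moreover, for any $W:\mathcal R^n\times\mathcal Y\to[0,1]$, the expected distance between the time average of $W(r^p_t,y_t)$ and the mean of $W$ under $f^p$ is at most $nT^{-1/8}+T^{-1/2}$.*

The implied constants are absolute. The learner needs no knowledge of the game or of which policies are being compared.

## 6 Impossibility Results

Theorem 1 is slow, but no learner is faster. Suppose the better direction is announced by runs of random sign and random length. A type that is shared across policies commits the agent to one response over a set of periods. She must choose that response near the start of the set, before she has seen the runs that will decide whether it was right.

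**Theorem 2.** *Let $T\ge3$ and $d=\lceil\log_2T\rceil$. Consider the running example with $M\ge2^{21}d^4$ policies. For every learner there are a state sequence and a policy $p$ such that*
$$\mathbb E\,\mathrm{CIR}(p)\ge\frac1{32d}.$$

The next result concerns a fixed game. It refers only to outcomes, so it does not depend on how seeds are coupled across policies.

**Theorem 3.** *Consider the running example with two policies and states in $\{-1,1\}^2$. There is an absolute constant $c>0$ with the following property. For every $T\ge2$ and every learner, there is a state sequence on which the outcomes are not $(c/\log^2T)$-rationalizable.*

The proof constructs two random sequences with the same law such that any no-regret learner, run on the first, earns more on the second.

**Remark 1.** By Proposition 1, Theorem 3 also bounds CIR from below. Both CIR bounds persist with a publicly observed state if there is a second agent with an arbitrary learner, since that agent can play $y_{t,p}$ as her response under policy $p$. Thus either extension, to bandit feedback or to arbitrary opponents, rules out the polynomial rate available in the model of CHJ.

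## 7 Learner for Costly Adjustment

Many models of behavior let the agent track the state more closely at a cost, where the cost function does not depend on the mechanism. Costly attention and adjustment costs are examples. We ask whether learners can match such a model more quickly.

In this section the agent has vector feedback and no signal. Let $x(u)\in\Delta(\mathcal R)^T$ be her path of expected responses on the payoff sequence $u$. Write $\langle u,x\rangle=\frac1T\sum_tu_t\cdot x_t$. Her *external regret* is the largest gain from replacing $x(u)$ by a constant path.

**Definition 5 (Cost Rationality).** A learner is *$\epsilon$-cost-rational* if there is a function $\kappa:\Delta(\mathcal R)^T\to\mathbb R$ such that, for all payoff sequences $u$ and all paths $x'$,
$$\langle u,x(u)\rangle-\kappa(x(u))\ \ge\ \langle u,x'\rangle-\kappa(x')-\epsilon .$$

Such an agent acts as if she knew the whole sequence and were held back only by $\kappa$.

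**Learner 2.** Let $T\ge256$ and $d=\lfloor(\log_2T)/8\rfloor$. For $0\le i\le d$ and $j\ge1$, define
$$a_i=\Big(\frac i{d+1-i}\Big)^2,\qquad\lambda_i=\frac{2^{i-d}}{\sqrt T},\qquad k_j=\sqrt T\,\mathbf 1(j=1)+\sum_{i=1}^d\frac{(a_i-a_{i-1})\lambda_i}{(1+\lambda_i)^{j+1}} .$$
Let $x_t$ be uniform for $t\le0$, and let $u_0=0$. In period $t$ the agent plays the Euclidean projection
$$x_t=\mathrm{Proj}_{\Delta(\mathcal R)}\left(\frac{\sum_jk_jx_{t-j}+u_{t-1}/\sqrt N}{\sum_jk_j}\right).$$

This is a gradient step taken from a weighted average of past responses. The matching cost is
$$\kappa(x)=\frac{\sqrt N}{4T}\sum_{j\ge1}k_j\sum_{t\in\mathbb Z}\|x_t-x_{t-j}\|_2^2,$$
where $x_t$ is uniform outside $\{1,\dots,T\}$. An optimizer facing this cost would look both backward and forward, while the learner looks only backward. The weights make the two first-order conditions differ by $O(1/d)$ in the norm defined by the cost. The loss in value is the square of this difference.

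**Theorem 4.**

1. *Learner 2 is $O(\sqrt N/\log^2T)$-cost-rational, and its external regret is $O(\sqrt N\,T^{-1/4})$.*
2. *Let $N=2$. If a learner has external regret at most $1/400$ on every sequence and is $\epsilon$-cost-rational, then $\epsilon=\Omega(1/\log^2T)$.*

CHJ warn that patient agents may manipulate a mechanism that responds to their behavior. Theorem 4 gives a responsive mechanism in which manipulation gains almost nothing.

Suppose the principal picks one of $N$ outcomes in each period. Afterwards each agent reports her values $u_{i,t}\in[0,1]^N$. Her utility is her average value minus a payment made at the end. The principal runs Learner 2 on the average report and obtains a path $x$. With $\hat u_{-i}$ denoting the sum of the others' reports, he charges agent $i$ the VCG payment
$$\max_{x'}\big[\langle\hat u_{-i},x'\rangle-n\kappa(x')\big]-\big[\langle\hat u_{-i},x\rangle-n\kappa(x)\big]\ \ge0 .$$

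**Corollary 1.** *Against any fixed report sequences of the others, an agent gains $O(n\sqrt N/\log^2T)$ by misreporting, even if she knows all her future values. Under truthful reports, welfare regret is $O(n\sqrt N\,T^{-1/4})$. For $n=1$ and $N=2$, any mechanism that uses such reports and has welfare regret at most $1/400$ allows a gain of $\Omega(1/\log^2T)$.*

## 8 Mechanism for Many Informed Agents

We return to the general game with bandit feedback. The principal does not know what the agents know. But if they have no CIR, they bring the same information to a short experiment as to a permanent change of policy. He can therefore learn by experimenting.

**Mechanism 1.** Fix $\gamma\in(0,1)$ and divide time into $K$ equal epochs. Draw independent labels $z_t\in\mathcal P\cup\{0\}$, where each policy has probability $\gamma/|\mathcal P|$. Announce the epoch $k_t$ and the label $z_t$ in period $t$.

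- If $z_t=p$, use policy $p$. If $z_t=0$, use the epoch's default policy $p_k$.
- Let $n_0=\gamma T/(K|\mathcal P|)$. Let $\hat V_k(p)$ be the principal's total utility in the periods of epoch $k$ with label $p$, divided by $n_0$ and capped at $1$.
- Draw $p_k$ by exponential weights on $\hat V_1,\dots,\hat V_{k-1}$.

As in CHJ, information now includes what happens under the mechanism itself.

**Assumption 1 (Bounded CIR).** Add $(k_t,z_t,r^*_{i,t})$ to the information $I_{i,t}$. With this information, each agent's expected CIR is at most $\epsilon$, both under Mechanism 1 and under each fixed policy.

A shared type space does not force the agents to select the same equilibrium. The next quantity measures how much this matters.

**Definition 6 (Cost of Multiplicity).** Let $\Delta:[0,\infty)\to[0,1]$ be the least concave nondecreasing function with the following property. For any policy and type space, if the regrets of all agents at two strategy profiles sum to $x$, then the principal's expected utilities at those profiles differ by at most $\Delta(x)$.

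**Theorem 5.** *Under Assumption 1, the principal's regret from Mechanism 1 is at most*
$$\underbrace{(2|\mathcal P|+1)\,\Delta\!\left(\frac{n(|\mathcal P|+1)\epsilon}\gamma\right)}_{\text{cost of multiplicity}}+\underbrace{\gamma+\sqrt{\frac{\ln|\mathcal P|}K}+\frac{2|\mathcal P|}{\sqrt{n_0}}}_{\text{cost of learning}} .$$
*An agent who uses Learner 1, and treats any announced epoch and label as part of her signal, satisfies Assumption 1 with $\epsilon=O(K|\mathcal P||\mathcal C|\log N/\log T)$.*

**Remark 2.** Suppose $\mathcal R$ is a $\delta$-net of a compact convex set. Suppose also that, uniformly in $(p,y)$, the game is smooth and strongly monotone and $V$ is Lipschitz. Linear Cournot competition is an example. Then $\Delta(x)=O((x+\delta)^{1/4})$.

To see this, let $f,f'$ be the two profiles and assume $x+\delta\le1$. Let each agent deviate a fraction $\sqrt{x+\delta}$ of the way from $f_i$ to $f_i'$ and round to the net. This gives $\sum_i\mathbb E[\nabla_iU_i(f)\cdot(f_i'-f_i)]=O(\sqrt{x+\delta})$. Adding the symmetric inequality and using strong monotonicity gives $\mathbb E\|f-f'\|^2=O(\sqrt{x+\delta})$.

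In these games, then, the principal's regret vanishes as $T\to\infty$ and $\epsilon,\delta\to0$, for suitable $K$ and $\gamma$, whatever the agents know.

## 9 Conclusion

A prior that stays fixed across mechanisms has a learning foundation. It requires no stochastic model of the states, no observation of them, and no coordination among the agents. There are two caveats.

1. In the worst case, the foundation needs exponentially many periods. A finding that agents have low regret under the current mechanism does not justify holding their information fixed under a new one.
2. CIR treats the play of others as given. Since Mechanism 1 is responsive, Assumption 1 describes agents who do not try to steer it. Corollary 1 allows for such steering, but only for the welfare objective and with transfers.

**Further Work.** With a bounded number of policies, we locate the optimal CIR only between $1/\log^2T$ and $1/\log T$. The same gap remains for the rationalizability of outcomes. We have not optimized the dependence on $N$ or $|\mathcal C|$.

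## Appendix A: Omitted Proofs

We use three known facts. The last two can be found in Cesa-Bianchi and Lugosi (2006).

- **Hilbert transform** (Bañuelos and Kwaśnicki 2019). For $q\ge2$, the operator $(\mathcal Hv)_s=\sum_{b\ne s}v_b/(b-s)$ has norm $\pi\cot(\pi/(2q))\le2q$ on $\ell^q(\mathbb Z)$.
- **Maximal inequality.** Consider $M$ martingales that start at $0$ and have $T$ increments, each conditionally confined to an interval of length $2$. The expected maximum of their final values is at most $\sqrt{2T\ln M}$.
- **Exponential weights.** On any $K$ reward vectors in $[0,1]^{\mathcal P}$, the algorithm's distributions have average regret at most $\sqrt{\ln|\mathcal P|/K}$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let an agent run Learner 1. Suppose each signal and payoff vector $(c_t,u_t)$ is determined by her draws before period $t$ and by randomness independent of her seed. Then*
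$$\mathbb E\max_\phi\frac1T\sum_t\big(u_t(\phi(c_t,s_t))-u_t(r_t)\big)=O\!\left(\frac{|\mathcal C|\log N}{\log T}\right),$$
*where $\phi$ ranges over maps from signals and clocks to responses.*

*Proof.* We may assume $|\mathcal C|\ln N\le(\ln T)/16$, since otherwise the bound is trivial. Replacing $r_t$ by $f(c_t,s_t)$ costs at most $\eta$. Define
$$v_b(c,r)=\frac1m\sum_{t:\,b(t)=b}\mathbf 1(c_t=c)\,u_t(r),\qquad F_s=\sum_{j=1}^mw_jv_{s+j},$$
with $v_b=0$ for $b\notin\{1,\dots,m\}$.

Fix $\phi$, and replace each summand by its conditional mean over the fresh lag $J_t$. The entries $f(\cdot,s)$ with $s<b(t)$ are fixed before period $t$, so the differences form a martingale. There are at most $N^{2m|\mathcal C|}$ maps $\phi$. By the maximal inequality, the replacement costs $O(T^{-1/4}\sqrt{\log T})$. After regrouping by clock value, the average becomes
$$\frac1m\sum_{s=1-m}^{m-1}\sum_c\big(F_s(c,\phi(c,s))-F_s(c,f(c,s))\big).$$
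The terms with $s\le0$ contribute at most $\frac1m\sum_jjw_j=1/H$.

For $1\le s<m$, let $\hat q_s=\sum_{j<s}w_j\hat v_{s-j}$. Since $f(c,s)$ maximizes $\hat q_s(c,\cdot)$, the term for $(s,c)$ is at most $2\max_r|F_s(c,r)-\hat q_s(c,r)|$. Every batch is within distance $m$ of $s$, so coordinatewise
$$F_s-\hat q_s=\frac{(\mathcal Hv)_s}H+\sum_{j<s}w_j(v_{s-j}-\hat v_{s-j}).$$

For the first part, fix $c$ and take $q=\max(2,\ln N)$. By Jensen's inequality and the Hilbert transform bound,
$$\frac1m\sum_{s=1}^{m-1}\max_r|(\mathcal Hv)_s(c,r)|\le\Big(\frac1m\sum_{r,s}|(\mathcal Hv)_s(c,r)|^q\Big)^{1/q}\le2qN^{1/q}\le2eq .$$

For the second part, $\hat v_b(c,r)-v_b(c,r)$ is an average of $m$ martingale differences, each of variance at most $N/\eta$. Hence
$$\mathbb E\max_r|\hat v_b(c,r)-v_b(c,r)|\le N/\sqrt{\eta m}\le T^{-1/8}.$$
Summing over $c$ and using $H\ge\frac12\ln T$ proves the lemma. ∎

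*Part 1.* The agent's clocks and exploration periods depend only on her seed, so they are the same under all policies. Fix all seeds. Outside exploration, $r^q_{i,t}=f_i^q(c_t,s_t)$ for every policy $q$. So every rule $h(I_{i,t})$ agrees with some $\phi(c_t,s_t)$ outside exploration. Lemma 1 gives the bound, with an additional $\eta$.

*Part 2.* Let $\theta_{j,t}$ be agent $j$'s signal and clock, and let $r^\circ_t=(f^p_j(\theta_{j,t}))_j$. Then $r^\circ_t=r^p_t$ except with probability at most $n\eta$. For a fixed $\phi$, consider
$$U_i(\phi(\theta_{i,t}),r^\circ_{-i,t},p,y_t)-U_i(r^\circ_t,p,y_t).$$
Take its conditional mean over all agents' lags in period $t$, and average over $t$. The result is exactly the gain from deviating to $\phi$ at $f^p$ on the clock type space. The regret bound follows from the maximal inequality and Lemma 1.

In the same way, the conditional means of $W(r^\circ_t,y_t)$ average to the mean of $W$ under $f^p$. The average of the martingale differences has standard deviation at most $T^{-1/2}$. ∎

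### A.2 Proof of Theorem 2

Identify the periods with the first $T$ leaves of a complete binary tree of depth $d$. Each non-root node independently *fires* with probability $1/(2d)$ and carries an independent uniform sign. Let $g_t$ be the sign of the highest fired node on the path to leaf $t$, or $0$ if there is none.

**Lemma 2.** *Let $\mu$ be a nonnegative measure on $\{\tau,\dots,T\}$ with mass $|\mu|$, and let $G=\sum_t\mu(t)g_t$. If $X\in[-1,1]$ is a function of $g_{1:\tau-1}$, then $\mathbb E[|G|-XG]\ge|\mu|/(8d)$.*

*Proof.* Partition the leaves from $\tau$ onward into maximal proper subtrees, with roots $\nu_1,\dots,\nu_k$, where $k\le d$. The proper ancestors of these roots lie on a single path. So with probability at least $1/2$, none of those ancestors fires.

Condition on this event and on all nodes outside the subtrees. Then $X$ is fixed and $G$ is symmetric, so $XG$ has mean zero. With probability at least $1/(4d)$, the root $\nu_j$ is the only one of the $k$ roots that fires. In that case, averaging over its sign shows that $|G|$ has mean at least the $\mu$-mass of its subtree. These events are disjoint, so the conditional mean of $|G|$ is at least $|\mu|/(4d)$.

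Since $|G|-XG\ge0$ always, the lemma follows. ∎

*Finding a policy that reveals nothing new.* Let the $M$ coordinates of the state sequence be independent copies $g^1,\dots,g^M$ of $g$. Draw a uniform period $t$, and write $r^p=r^p_t$. By the chain rule for mutual information,
$$\sum_{p=1}^MI\big(t;r^p\,\big|\,r^1,\dots,r^{p-1},g^1,\dots,g^M\big)\le\ln T\le d .$$
Fix a policy $p$ whose term is at most $\delta=2^{-21}d^{-3}$.

Write $g=g^p$, and let $\Theta$ consist of $r^1,\dots,r^{p-1}$ and all sequences $g^q$ with $q\ne p$. The triple formed by $t$, $\Theta$, and the seed is independent of $g$. Let $\mu_\Theta$ be the law of $t$ given $\Theta$, and define
$$X_t=\mathbb E[r^p\mid t,\Theta,g],\qquad\bar X=\mathbb E[r^p\mid\Theta,g],\qquad G=\sum_s\mu_\Theta(s)g_s .$$
By independence, $X_t$ depends on $g$ only through $g_{1:t-1}$. Pinsker's inequality gives $\mathbb E(X_t-\bar X)^2\le2\delta$.

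For a given state sequence, $\mathrm{sign}(G)$ is a function of the agent's information. Using it as the rule $h$ gives
$$2\,\mathbb E\,\mathrm{CIR}(p)\ \ge\ \mathbb E|G|-\mathbb E[X_tg_t]\ \ge\ \mathbb E[|G|-\bar XG]-\sqrt{2\delta}. \tag{1}$$

*Moving the decision to an early period.* Let $\beta=1/(64d)$ and fix $\Theta$. Call a period $\tau$ *early* if $\mu_\Theta(\{s<\tau\})\le\beta$. The early periods have mass at least $\beta$. For an early $\tau$ in the support of $\mu_\Theta$, dropping the periods before $\tau$ changes $G$ by at most $\beta$. Lemma 2 with $X=X_\tau$ therefore gives
$$\mathbb E_g[|G|-\bar XG]\ \ge\ \frac{1-\beta}{8d}-2\beta-\mathbb E_g|X_\tau-\bar X| .$$
Average over $\tau$ drawn from $\mu_\Theta$ conditioned on being early, and then over $\Theta$. By Cauchy–Schwarz, the last term averages to at most $\sqrt{2\delta/\beta}=1/(128d)$. Substituting into (1),
$$2\,\mathbb E\,\mathrm{CIR}(p)\ge\frac7{64d}-\frac2{64d}-\frac2{128d}=\frac1{16d}.$$
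Some realization of the state sequence attains at least this average. ∎

### A.3 Proof of Theorem 3

For scalar sequences, write $\langle g,x\rangle=\frac1T\sum_tg_tx_t$. A map $x:\{-1,1\}^T\to[-1,1]^T$ is *causal* if $x_t(g)$ depends only on $g_{1:t-1}$. Let $L=1+\ln T$.

**Lemma 3.** *There are an absolute constant $c_0>0$ and random sequences $g,g'\in\{-1,1\}^T$ with the same law such that the following holds. If $x$ is causal and $\langle v,x(v)\rangle\ge|\langle v,\mathbf 1\rangle|-1/200$ for all $v\in\{-1,1\}^T$, then*
$$\mathbb E\langle g'-g,x(g)\rangle\ge c_0/L^2 .$$

*Proof.* **Construction.** Let $\sigma_j=4^{-j}\binom{2j}j$ be the coefficients of $(1-z)^{-1/2}$. Then $\sum_{j=0}^k\sigma_j\sigma_{k-j}=1$ and $\sigma_j^2\le1/(j+1)$. Let $D$ and $(W_t,\xi_t,\tilde\xi_t)_{t\le T}$ be independent standard Gaussians. Define
$$P_t=L^{-1/2}\sum_{s\le t}\sigma_{t-s}\xi_s,\qquad Q_t=L^{-1/2}\sum_{s>t}\sigma_{s-t-1}\xi_s,$$
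and define $\tilde Q_t$ like $Q_t$ with $\tilde\xi$ in place of $\xi$. These variables have variance at most $1$, and
$$\mathrm{Cov}(P_s,Q_t)=\mathbf 1(s>t)/L. \tag{2}$$

Let $a=1/50$, let $\alpha\in(0,1]$ be chosen below, and let $\beta=a^4\alpha/L$. Set
$$\begin{aligned}
Z_t&=W_t+aD+a^2(P_t+\tilde Q_t),\\
Z'_t&=\sqrt{1-\beta}\,W_t+\sqrt{a^2+\beta}\,D+a^2\big(P_t-\alpha Q_t+\sqrt{1-\alpha^2}\,\tilde Q_t\big).
\end{aligned}$$
By (2), the cross terms of $P$ and $Q$ add $-\beta\,\mathbf 1(s\ne t)$ to $\mathrm{Cov}(Z'_s,Z'_t)$. The changed coefficients of $W$ and $D$ add $\beta-\beta\,\mathbf 1(s=t)$. These cancel, and $Q$ and $\tilde Q$ have the same covariance. So $Z$ and $Z'$ have the same law. Let $g_t=\mathrm{sign}(Z_t)$ and $g'_t=\mathrm{sign}(Z'_t)$.

**Conditional means.** Let $\mathcal F_t$ be generated by $D$, $\tilde\xi$, $\xi_{1:t}$, and $W_{1:t-1}$. Then $x_t=x_t(g)$ is $\mathcal F_t$-measurable, while $W_t$ and $Q_t$ are independent of $\mathcal F_t$.

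Let $\psi(m)=\mathbb E\,\mathrm{sign}(m+W_1)$. It satisfies $\psi(0)=0$, $\psi'(0)=\sqrt{2/\pi}$, and $|\psi'|,|\psi''|\le1$. We have $\mathbb E[g_t\mid\mathcal F_t]=\psi(m_t)$ and $\mathbb E[g'_t\mid\mathcal F_t]=\psi(m'_t)$, where
$$m_t=aD+a^2(P_t+\tilde Q_t),\qquad m'_t=\frac{\sqrt{a^2+\beta}\,D+a^2\big(P_t+\sqrt{1-\alpha^2}\,\tilde Q_t\big)}{\sqrt{1-\beta+a^4\alpha^2\mathrm{Var}(Q_t)}} .$$
Expanding the square roots gives
$$m'_t-m_t=\frac\beta{2a^2}(aD+a^2m_t)+O(\alpha^2)$$
in $L^2$, with an absolute constant. In particular $\mathbb E(m'_t-m_t)^2=O(\alpha^2)$. By Taylor's theorem,
$$\mathbb E[(g'_t-g_t)x_t]=\frac\beta{2a^2}\,\mathbb E\big[\psi'(m_t)(aD+a^2m_t)\,x_t\big]+O(\alpha^2).$$

We have $\|m_t-aD\|_2\le2a^2$, $\|m_t\|_2\le2a$, and $|\psi(m)-m\psi'(m)|\le m^2/2$. So $\psi'(m_t)(aD+a^2m_t)$ is within $5a^2$ of $\psi(m_t)$ in $L^1$. Averaging over $t$, there is an absolute constant $C$ such that
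$$\mathbb E\langle g'-g,x(g)\rangle\ge\frac{a^2\alpha}{2L}\big(\mathbb E\langle g,x(g)\rangle-5a^2\big)-C\alpha^2. \tag{3}$$

**Using no regret.** Since $|\psi(m)-\psi'(0)m|\le m^2/2$,
$$\mathbb E|\langle g,\mathbf 1\rangle|\ge\frac1T\sum_t\mathbb E[\mathrm{sign}(D)\psi(m_t)]\ge\frac{2a}\pi-2a^2 .$$
So the parenthesis in (3) is at least $2a/\pi-7a^2-1/200>1/250$. Taking $\alpha$ to be a small enough constant multiple of $1/L$ proves the lemma. ∎

To prove the theorem, suppose the outcomes are $\epsilon$-rationalizable on every state sequence, with $\epsilon\le1/400$. Let $x^p(v)$ be the path of expected responses under policy $p$ when coordinate $p$ of the state sequence is $v$. It is causal. Constant strategies are available on any type space, so $x^1$ and $x^2$ satisfy the hypothesis of Lemma 3.

On a rationalizing type space, the agent may also use her strategy for one policy under the other. On the state sequences $(g',g)$ and $(g,g')$, this gives
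$$\langle g',x^2(g)\rangle\le\langle g',x^1(g')\rangle+2\epsilon,\qquad\langle g',x^1(g)\rangle\le\langle g',x^2(g')\rangle+2\epsilon .$$
Add these and take expectations. Since $g$ and $g'$ have the same law,
$$4\epsilon\ge\sum_{p=1}^2\mathbb E\langle g'-g,x^p(g)\rangle\ge\frac{2c_0}{L^2}.\qquad∎$$

### A.4 Proof of Theorem 4 and Corollary 1

Let $(Az)_t=\sum_jk_j(z_t-z_{t-j})$, acting on $\ell^2(\mathbb Z;\mathbb R^N)$. Write $\zeta=1-e^{-\mathrm i\omega}$ and $e_i=a_i-a_{i-1}$. Summing geometric series shows that the Fourier multiplier of $A$ is
$$\hat A(\omega)=\sqrt T\,\zeta+\sum_{i=1}^de_i\,\frac\zeta{\zeta+\lambda_i}.$$

**Lemma 4.** *Whenever $\zeta\ne0$, we have $\mathrm{Re}\,\hat A>0$ and $(\mathrm{Im}\,\hat A)^2/\mathrm{Re}\,\hat A=O\big((1+|\hat A|^2)/d^2\big)$.*

*Proof.* Since $\mathrm{Re}\,\zeta\ge0$, for every $\lambda>0$,
$$\mathrm{Re}\,\frac\zeta{\zeta+\lambda}\ge\frac{|\zeta|^2}{(|\zeta|+\lambda)^2},\qquad\Big|\mathrm{Im}\,\frac\zeta{\zeta+\lambda}\Big|\le\min\Big(\frac{|\zeta|}\lambda,\frac\lambda{|\zeta|}\Big).$$
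Let $b_i=\sqrt{a_i}\,(1+a_i)/d$. From the definition of $a_i$, for $1\le i,l\le d$,
$$\sqrt{a_i}-\sqrt{a_{i-1}}\le\frac{(1+\sqrt{a_i})^2}d,\qquad\sqrt{a_i/a_l}\le(1+|i-l|)^2.$$
Therefore $e_i\le4b_i$ and $b_i\le(1+|i-l|)^6b_l$. Also $b_d\ge1$. There are three cases.

- If $|\zeta|\ge\lambda_d$, then $\mathrm{Re}\,\hat A\ge a_d/4=d^2/4$. The ratio is at most $4|\hat A|^2/d^2$.
- If $\lambda_l\le|\zeta|<\lambda_{l+1}$ with $1\le l<d$, then $\mathrm{Re}\,\hat A\ge a_l/4$ and
$$|\mathrm{Im}\,\hat A|\le2^{l+1-d}b_d+\sum_ie_i2^{1-|i-l|}=O(b_l).$$
The ratio is $O((1+a_l)^2/d^2)$, and $a_l\le4|\hat A|$.
- If $|\zeta|=s\lambda_1$ with $0<s<1$, then $\mathrm{Re}\,\hat A\ge a_1s^2/4$ and
$$|\mathrm{Im}\,\hat A|\le s\Big(2^{1-d}b_d+\sum_ie_i2^{1-i}\Big)=O(sb_1).$$
The ratio is $O(1/d^2)$. ∎

*Proof of part 1.* Let $\mathcal K$ be the simplex translated so that the uniform distribution is at $0$. Let $z$ be the learner's translated path, and let $g_t=u_t/\sqrt N$ and $g^-_t=g_{t-1}$. Points of $\mathcal K$ and the vectors $g_t$ have norm at most $1$. Extend all paths by zero outside $\{1,\dots,T\}$.

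Write $(\cdot,\cdot)$ for the inner product of $\ell^2$. Let $S=(A+A^*)/2$ and $\mathcal E(x)=\frac12(x,Sx)\ge0$. The cost $\kappa$ is $\sqrt N\,\mathcal E/T$.

The projection defining $z_t$ gives, for $1\le t\le T$,
$$\big(g^-_t-(Az)_t\big)\cdot(w-z_t)\le0\ \text{ for all }w\in\mathcal K,\qquad\|(Az)_t\|\le1. \tag{4}$$
The second inequality holds because projection is nonexpansive and the weighted average of past iterates lies in $\mathcal K$.

Apart from the term $\sqrt T$ in $k_1$, the weights have total mass at most $d^2$. Their first moment is $\sum_ie_i/\lambda_i\le d^2T^{5/8}$. For $j\ge1$ we have $\|(Az)_{T+j}\|\le\sum_{i\ge j}k_i$. With (4), this gives
$$\|Az\|^2\le T+(\sqrt T+d^2)^2+d^4T^{5/8}=O(T).$$

Now take any path $x\in\mathcal K^T$ and let $v=x-z$. Use (4), complete the square at each frequency, and apply Lemma 4:
$$\begin{aligned}
(g^-,v)-\mathcal E(x)+\mathcal E(z)&\le((A-S)z,v)-\tfrac12(v,Sv)\\
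&\le\frac12\int_{-\pi}^{\pi}\frac{(\mathrm{Im}\,\hat A)^2}{\mathrm{Re}\,\hat A}\,\|\hat z\|^2\,\frac{d\omega}{2\pi}\\
&=O\!\left(\frac{\|z\|^2+\|Az\|^2}{d^2}\right)=O\!\left(\frac T{d^2}\right).
\end{aligned}$$

It remains to replace $g^-$ by $g$. We have $\mathcal E(x)\ge\frac{\sqrt T}4\sum_t\|x_t-x_{t-1}\|^2$. So any path with $\mathcal E(x)\le T$ satisfies
$$|(g-g^-,x)|\le\sum_{t=1}^T\|x_t-x_{t+1}\|\le2T^{3/4}. \tag{5}$$
This applies to a maximizer of $(g,x)-\mathcal E(x)$, because the zero path has value $0$. It also applies to $z$, because (4) with $w=0$ gives $2\mathcal E(z)\le(g^-,z)\le T$. Multiplying by $\sqrt N/T$ proves cost rationality.

For a constant path $x$, inequality (4) and telescoping give
$$(g^-,x-z)\le(Az,x)\le\sum_jjk_j=O(T^{3/4}).$$
Also $|(g-g^-,x)|\le1$. Together with (5) for $z$, this bounds the external regret. ∎

*Proof of part 2.* Use the payoffs $(1+rg_t)/2$ for $r=\pm1$, and identify a mixed response with its mean. Cost rationality gives
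$$\tfrac12\langle g',x(g)\rangle-\kappa(x(g))\le\tfrac12\langle g',x(g')\rangle-\kappa(x(g'))+\epsilon .$$
Take expectations over the pair in Lemma 3. The costs cancel because $g$ and $g'$ have the same law. Hence $\epsilon\ge c_0/(2L^2)$. ∎

*Proof of Corollary 1.* Up to a term that does not depend on her reports, agent $i$'s expected utility is the expectation of
$$n\Big[\big\langle(u_i+\hat u_{-i})/n,\ x\big\rangle-\kappa(x)\Big].$$
By part 1, truthful reports maximize this over all paths $x$, up to $O(n\sqrt N/\log^2T)$. The welfare bound is $n$ times the external regret. For the lower bound, repeat the proof of part 2 with the expected payment on reports $g$ in place of $\kappa(x(g))$. ∎

### A.5 Proof of Theorem 5

*Comparing actual and counterfactual play.* Let $\epsilon'=n(|\mathcal P|+1)\epsilon$. A *cell* $S$ is a nonempty set consisting of all periods with a given epoch and label. The mechanism uses a single policy $p$ on $S$.

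Consider the type space in which $t$ is uniform on $S$ and the types are the enlarged information of Assumption 1. Both $r^*$ and $r^p$ are strategy profiles on it. Let $x_S$ be the sum of all agents' regrets at these two profiles. By Definition 6, the principal's total utilities on $S$ under $r^*$ and $r^p$ differ by at most $|S|\Delta(x_S)$.

The information identifies the cell, and regrets within a cell are nonnegative. So Assumption 1 gives $\mathbb E\sum_S|S|x_S\le\epsilon'T$. The cells with nonzero labels have expected total size $\gamma T$. By Jensen's inequality,
$$\mathbb E\sum_{S:\ \text{label}\ne0}|S|\Delta(x_S)\le\gamma T\,\Delta(\epsilon'/\gamma),\qquad\mathbb E\sum_S|S|\Delta(x_S)\le T\Delta(\epsilon'). \tag{6}$$

*Estimation.* Let $V_k(p)$ be the average of $V(r^p_t,p,y_t)$ over epoch $k$. Play under a fixed policy is independent of the principal's randomness. Given the agents' seeds, the sum of $V(r^p_t,p,y_t)/n_0$ over the cell $(k,p)$ therefore has mean $V_k(p)$ and variance at most $1/n_0$. By (6),
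$$\rho:=\frac1K\sum_k\mathbb E\max_p|\hat V_k(p)-V_k(p)|\le|\mathcal P|\big(\Delta(\epsilon'/\gamma)+n_0^{-1/2}\big).$$

*Regret.* Let $\nu_k$ be the distribution from which $p_k$ is drawn. The guarantee for exponential weights gives
$$\frac1K\sum_k\mathbb E\,V_k(p_k)=\frac1K\sum_k\mathbb E[\nu_k\cdot V_k]\ge\max_p\frac1K\sum_k\mathbb E\,V_k(p)-2\rho-\sqrt{\frac{\ln|\mathcal P|}K}.$$
The labels in epoch $k$ are independent of $p_k$ and the seeds. By (6), the periods with label $0$ alone give the principal an expected average utility of at least
$$\frac{1-\gamma}K\sum_k\mathbb E\,V_k(p_k)-\Delta(\epsilon').$$
Combining these bounds proves the first claim.

*Learner 1 satisfies the assumption.* Outside exploration, the agent's enlarged information is a function of $(k_t,z_t,c_t,s_t)$. Under Mechanism 1, apply Lemma 1 with the enlarged signal.

Under a fixed policy, condition on the agents' seeds. Play is then fixed, and the labels are independent. For each rule $\phi(k,z,c,s)$, replace its payoff by its mean over the labels. By the maximal inequality this costs $O\big(\sqrt{K|\mathcal P||\mathcal C|\log N/m}\big)$. Each averaged rule is a mixture of rules that depend only on $(k,c,s)$.

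Finally, replace $k_t$ by the epoch in which batch $s_t$ begins. This changes the rule's response only if $s_t\le0$ or an epoch starts within the last $(J_t+1)m$ periods. Since $\mathbb EJ_t=m/H$, the expected fraction of such periods is $O(K/\log T)$. The rule now depends only on $(c_t,s_t)$, and Lemma 1 completes the proof. ∎
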